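\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{bsp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pf}{\noindent\textbf{Proof. }}

\title{Characterizing the Distances Whose Interpoint Distributions\\ Determine Multivariate Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Maa, Pearl and Bartoszy\'nski, and its recent extension to non-homogeneous distances, deduce the equality of two regular densities from the equality of three interpoint distance distributions. We give a necessary and sufficient condition on the distance for this deduction to be valid for arbitrary laws in all dimensions. Let $h_k$ be the sum of $k$ coordinate distances on a compact finite-dimensional space containing a regular arc. The deduction is valid for every $k$ if, and only if, for every $k$ the kernel $\exp(-\sqrt{1+\lambda h_k})$ is positive definite up to errors smaller than any power of $1/\lambda$, along a sequence $\lambda\to\infty$. Neither homogeneity nor translation invariance is assumed. For self-similar distances one fixed dimension decides the question: either the distance is of negative type and the deduction is always valid, or it fails for all $k\ge16(p+1)$, where $p$ is the order of the distance along the arc. For the entropic (Kullback--Leibler) distance it fails even among Lebesgue densities, in every dimension $k\ge95$.
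\end{abstract}

\section{Introduction}

Many two-sample procedures use the data only through the distances within and between the samples. Examples are the energy test \cite{SR04}, the maximum mean discrepancy with a radial kernel \cite{Gre12}, and the tests of \cite{MV19} and \cite{BMP24}. For independent $X_i\sim\mu$ and $Y_i\sim\nu$, their population versions cannot tell $\mu$ from $\nu$ if
\begin{equation}\label{three}
h(X_1,X_2)\overset{\mathcal D}{=}h(Y_1,Y_2)\overset{\mathcal D}{=}h(X_3,Y_3).
\end{equation}
They are justified by the following result.

\begin{Theorem}[cf. Theorem 2 in \cite{MPB96}]
Let $h\ge0$ be continuous, homogeneous and translation invariant on $\R^k\times\R^k$, and zero exactly on the diagonal. If $\mu$ and $\nu$ have square-integrable densities, then \eqref{three} implies $\mu=\nu$.
\end{Theorem}

Betken, Marjanovic and Proksch \cite{BMP25} extended this to volume-regular distances, with the Canberra, entropic and Bray--Curtis distances in view. Their conditions are sufficient ones, and they concern the unknown densities as well as the distance. We ask for which distances no assumption on the laws is needed. Call $h$ \emph{identifying} if \eqref{three} implies $\mu=\nu$ for all Borel probability measures. The Canberra and entropic distances, like $\|x-y\|_p^p$, have the form
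\[
h_k(x,y)=\sum_{i=1}^k h(x_i,y_i),
\]
and are used with as many coordinates as the data provide. We therefore want to know when all the $h_k$ are identifying.

One sufficient condition is known. If $h$ is of negative type, then $h_k$ is a squared Hilbert distance \cite{Sch38}, and it is identifying because the Gaussian kernel separates measures on a separable Hilbert space \cite{ZGD22}. Converse statements are known for other questions. Strong negative type is necessary for the energy distance, which uses only the means in \eqref{three}, to be a metric \cite{Lyo13}. Positive definiteness of a function of the distance restricts the geometry of geodesic spaces \cite{FLH15} and of normed spaces \cite{Kol09}. Results of this kind do not produce laws satisfying \eqref{three}, which is a continuum of quadratic equations. Such laws do exist on the compact metric space constructed by Davies \cite{Dav71}, where two different measures agree on all balls.

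For a concrete case, consider the entropic distance on $(0,\infty)$,
\begin{equation}\label{KL}
h(x,y)=x\log(x/y)-x+y .
\end{equation}
For a signed measure $g$ of mass zero, $\iint h\,dg\,dg=-\int x\,dg\int\log y\,dg$. Thus
\begin{equation}\label{KLg}
g_t=\delta_t-2\delta_{4t}+\delta_{9t}\qquad\text{gives}\qquad\iint h\,dg_t\,dg_t=2t\log(16/9)>0 .
\end{equation}
The negative type inequality fails at every scale. We show that this failure of one inequality between means can be converted, with a bounded number of further coordinates, into exact equality of the distributions in \eqref{three}.

Section 2 contains the general characterization (Theorem \ref{main}), a criterion for failure in a fixed dimension (Theorem \ref{fixed}), and the dichotomy for self-similar distances (Corollary \ref{self}). Section 3 treats particular distances, and for the entropic distance it gives a counterexample with densities (Theorem \ref{entropic}). Section 4 lists what remains open.

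\section{Characterization}

Measures are finite, signed and Borel, and $\|\cdot\|$ is the total variation norm.

\begin{Def}[Generalized distance]
A generalized distance on a Polish space $M$ is a continuous $h:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal. It is of \emph{negative type} if it is symmetric and $\iint h\,dg\,dg\le0$ for all finitely supported $g$ of mass zero.
\end{Def}

Diameters refer to $h$. A product of such spaces always carries the sum of the distances, which we often denote by $h$ again.

\begin{Def}[Regular arc]
A regular arc of order $p\ge1$ and length $T\in(0,\infty]$ is a continuous curve $I=\{\gamma_t:t\in[0,T]\cap\R\}$, with origin $o=\gamma_0$, such that
\[
h(o,\gamma_t)=h(\gamma_t,o)=t,\qquad h(\gamma_t,\gamma_u)\le\max(t,u),
\]
and $h(\gamma_{x^p},\gamma_{y^p})=|x-y|^pc(x,y)$ with $c$ smooth and positive on some square $[0,x_0]^2$.
\end{Def}

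A geodesic segment of a metric $d$ is a regular arc for $h=d^p$. More generally, any curve along which a symmetric $h$ has the form $|x-y|^pc(x,y)$ begins with a regular arc. Indeed, after the change of parameter $x\mapsto xc(x,0)^{1/p}$ we have $c=1$ on both axes. Hence $(x-y)^pc(x,y)\le x^pe^{-py/x+Cxy}\le x^p$ for small $x\ge y$. Note also that the diagonal of $I^L$ is a regular arc of length $LT$.

\begin{Def}[Finite dimension, asymptotic positivity]
We call $(M,h)$ finite-dimensional if $M$ is compact, $h$ is symmetric, and there is a compatible doubling metric $d$ for which $h$ is Lipschitz and $C^{-1}d^a\le h\le Cd^a$ with some $a>0$. Put $\phi(t)=e^{-\sqrt{1+t}}$ and
\[
\mathsf n_h(\lambda)=\sup_{\|g\|\le1}\Big(-\iint\phi(\lambda h)\,dg\,dg\Big)\ \ge0 .
\]
We call $h$ \emph{asymptotically positive} if $\liminf_{\lambda\to\infty}\lambda^N\mathsf n_h(\lambda)=0$ for every $N$.
\end{Def}

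Products of finite-dimensional spaces are finite-dimensional, since $a$ can be increased by replacing $d$ with a power $d^\alpha$, $\alpha<1$. The main result follows. Part (a) concerns one distance with Euclidean covariates appended, and part (b) concerns additive distances.

\begin{Theorem}\label{main}
Let $(M,h)$ be finite-dimensional.
\begin{enumerate}
\item[(a)] The distance $h(x,y)+|z-z'|^2$ on $M\times[0,1]^n$ is identifying for every $n$ if, and only if, $h$ is asymptotically positive.
\item[(b)] Let $M$ contain a regular arc. Then $h_k$ is identifying for every $k$ if, and only if, $h_k$ is asymptotically positive for every $k$.
\end{enumerate}
\end{Theorem}

We write $[\alpha,\beta]$ for the image of $\alpha\otimes\beta$ under $h$, and $[\alpha]=[\alpha,\alpha]$. On a product,
\begin{equation}\label{conv}
[\alpha\otimes\alpha',\beta\otimes\beta']=[\alpha,\beta]*[\alpha',\beta'].
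\end{equation}
For symmetric $h$, \eqref{three} implies $[\mu-\nu]=0$. The first two lemmas give sufficiency.

\begin{Lemma}\label{suff}
A finite-dimensional, asymptotically positive distance is identifying.
\end{Lemma}

\pf Suppose \eqref{three} holds and $\sigma=(\mu-\nu)/2\neq0$. Let $U(x)=\int\phi(\lambda h(x,\cdot))\,d\sigma$. Testing $\mathsf n_h$ with $\sigma+\tau\delta_x$, $|\tau|\le1$, gives $2\tau U(x)+\tau^2\ge-4\mathsf n_h(\lambda)$. Hence $|U|\le3\sqrt{\mathsf n_h(\lambda)}$.

Choose disjoint compact sets $A_\pm$ with $\sigma_\pm(M\setminus A_\pm)\le\epsilon$. Let $Z$ be a maximal $\lambda^{-1/a}$-separated subset of $(A_+,d)$, and put $f=\sum_{z\in Z}\phi(\lambda h(z,\cdot))$. Then $f\ge c$ on $A_+$. By doubling and the rapid decay of $\phi$, we have $|Z|\le C\lambda^{C}$, $0\le f\le C$, and $f\to0$ uniformly on $A_-$ as $\lambda\to\infty$. The constants do not depend on $\epsilon$. Therefore
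\[
c(\|\sigma_+\|-\epsilon)-C\epsilon-o(1)\le\int f\,d\sigma=\sum_{z\in Z}U(z)\le3C\lambda^C\sqrt{\mathsf n_h(\lambda)} .
\]
For small $\epsilon$ this contradicts asymptotic positivity. \qed

\medskip
For $\psi\in C^D[0,\infty)$ put $|\psi|_D=\max_{1\le i\le D}\sup|\psi^{(i)}|$.

\begin{Lemma}\label{calc}
Let $(M,h)$ be finite-dimensional, let $K\ge1$ and $n\ge0$ be integers, and let $\tilde h$ be the distance on $M\times[0,1]^n$. There is $Q>0$ with the following property. Let $\theta,r\in(0,1]$, and suppose that
\[
\psi(0)=0,\quad\psi'(0)=1,\quad|\psi|_{K+1}\le1/\theta,\quad\psi(t)\ge\theta\min(t,1)\ \text{ for }t\le r^{-1}\diam M,
\]
and that $\iint\psi(h/r)\,dg\,dg\le r^Q\|g\|^2/\theta$ for all $g$ of mass zero. Then $\mathsf n_{\tilde h}(r^{-2})\le C_\theta r^K$.
\end{Lemma}

\pf Put $v=\psi(t)/r$. For $t\le\theta/2$ we can invert $\psi$ and write $t/r=v\chi(rv)$, where $\chi(0)=1$, $\chi\ge2/3$, and $\chi$ has $C^K$-norm at most $C_\theta$. Taylor's formula in $r$, for fixed $v$ and $z\in\R^n$, gives
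\begin{equation}\label{taylor}
\phi(t/r+|z|^2)=\phi(v+|z|^2)+\sum_{1\le l\le i<K}c_{il}\,r^iv^{i+l}\phi^{(l)}(v+|z|^2)+O_\theta(r^K),
\end{equation}
with $|c_{il}|\le C_\theta$. The error is uniform because all derivatives of $\phi$ decay rapidly. For $\theta/2\le t\le r^{-1}\diam M$ every term is $O_\theta(r^K)$, so \eqref{taylor} holds there too.

The subordination formula for $e^{-\sqrt t}$ and the Fourier transform of the Gaussian give
\[
\phi(v+|z|^2)=\int_0^\infty\!\!\int_{\R^n}e^{-xv}\cos\langle\xi,z\rangle\,W\,d\xi\,dx,\qquad W=c_nx^{-(n+3)/2}e^{-x-(1+|\xi|^2)/(4x)} .
\]
Integrate by parts in $x$. The main terms of \eqref{taylor} then have the same representation with the density $W(1+rP)$, where $P$ is a polynomial in $x,1/x,|\xi|^2$ of bounded degree with coefficients $O_\theta(1)$. All such polynomials are $W$-integrable, and $(1+rP)_-\le|rP|^K$. So we may use the nonnegative density $W(1+rP)_+$ at a further cost $O_\theta(r^K)$.

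Let $Z$ be an $r^{K+2}$-net of $(M,d)$ with $|Z|\le Cr^{-Q'}$, and put $Q=Q'+K+1$. For $g$ of mass zero on $Z$ we have $\iint\mathbf 1_{\{y\ne y'\}}\,dg\,dg\le-\|g\|^2/|Z|$. Hence
\[
u(y,y')=\psi(h(y,y')/r)+C_\theta r^{K+1}\mathbf 1_{\{y\ne y'\}}
\]
is of negative type on $Z$. By Schoenberg's theorem \cite{Sch38}, $e^{-xu/r}$ is positive definite for all $x>0$. Take $t=h/r$ and replace $z$ by $(z-z')/r$. Replacing $v$ by $u/r$ in the integral costs $O_\theta(r^K)$, and moving the points of $M$ to $Z$ changes $\phi(r^{-2}\tilde h)$ by $O(r^K)$. Thus $\phi(r^{-2}\tilde h)$ is uniformly within $C_\theta r^K$ of a positive definite kernel. \qed

\medskip
Necessity passes through the following quantitative failure of negative type.

\begin{Def}[Property (G)]
A space $(M,h)$ has property (G) if there are $A,B\ge0$ and an integer $D\ge3$ such that the following holds. For all $\theta,r\in(0,1]$ there are $J\le C_\theta r^{-B}$ finitely supported measures $g_i$ of mass zero, with $\sum_i\|g_i\|\le C_\theta r^{-A}$, such that
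\begin{equation}\label{G}
\Big|\sum_{i=1}^J\iint\psi(h/r)\,dg_i\,dg_i-\psi'(0)\Big|\le\theta|\psi|_D\qquad\text{for all }\psi\in C^D[0,\infty).
\end{equation}
\end{Def}

If the $g_i$ satisfy \eqref{G} for $r'$, then the $\sqrt{r/r'}\,g_i$ satisfy it for any $r\ge r'$. So for each $\theta$ only small $r$ need be considered.

\begin{Lemma}\label{dual}
Let $(M,h)$ be finite-dimensional and not asymptotically positive. Let $I$ be a regular arc in a finite-dimensional space, of length at least $\diam M$. Then $M\times I^2$ has property (G).
\end{Lemma}

\pf For some integer $N\ge1$ we have $\mathsf n_h(\lambda)\ge\lambda^{-N}$ for all large $\lambda$. Take $K=2N+1$, $D=K+1$, and $Q$ from Lemma \ref{calc} with $n=0$. Fix $\theta$, and let $Z$ be an $r^{Q+1}$-net of $M\times I^2$, of size polynomial in $1/r$. On the Banach space $\{\psi:\psi(0)=0,\ |\psi|_D<\infty\}$ consider the functionals $\psi\mapsto\iint\psi(h/r)\,dg\,dg$, where $g$ is carried by $Z$, has mass zero, and $\|g\|^2\le r^{-Q}$. Their convex hull $\mathcal C$ is compact and has dimension at most $|Z|^2$. If $\mathcal C$ comes within $\theta$ of the functional $\psi\mapsto\psi'(0)$, then Carath\'eodory's theorem gives \eqref{G} with $J\le|Z|^2+1$ and $\sum\|g_i\|\le(Jr^{-Q})^{1/2}$, as required.

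Otherwise, weak-$*$ separation gives $\psi$ with $|\psi|_D=1$ and $\psi'(0)\ge\theta+\Gamma(\psi)$ for all $\Gamma\in\mathcal C$. In particular $\theta\le\psi'(0)\le1$. Divide $\psi$ by $\psi'(0)$. Moving points to $Z$, we obtain
\[
\iint\psi(h/r)\,dg\,dg\le C_\theta r^Q\|g\|^2\qquad\text{for all $g$ of mass zero on }M\times I^2 .
\]
Since $|\psi''|\le1/\theta$, we have $\psi(t)\ge t/2$ for $t\le\theta$. Let $\theta\le t\le r^{-1}\diam M$. Among the points $(\gamma_{rt-u},\gamma_u)$ there are two, $y$ and $y'$, at distance $r\theta$ from each other. The measure $\delta_y+\delta_{y'}-2\delta_{(o,o)}$, with the $M$-coordinate fixed, gives $2\psi(\theta)-8\psi(t)\le C_\theta r^Q$. Hence $\psi(t)\ge\theta/9$ for small $r$. Lemma \ref{calc}, with a smaller $\theta$, now yields $r^{2N}\le C_\theta r^{2N+1}$. This is false for small $r$. \qed

\medskip
The central step turns property (G) into an exact counterexample. Here $h$ need not be symmetric. The second alternative in the statement is needed only for the entropic distance.

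\begin{Prop}\label{build}
Let $(M,h)$ have property (G), and let $I$ be a regular arc of order $p$ and length $T$, in any space. Assume one of the following.
\begin{enumerate}
\item[(i)] $\diam M\le T/2<\infty$.
\item[(ii)] $T=\infty$, each $g_i$ has a support of diameter at most $1$, and for $r'\le r$ the points used for $(\theta,r)$ and $(\theta,r')$ form a set of diameter at most $C_\theta+\log(1/r')$.
\end{enumerate}
Then for some $n$ there are mutually singular laws on $M\times I^n$ with $[\mu]=[\nu]=[\mu,\nu]=[\nu,\mu]$. If $J=1$ throughout, one can take $n=4j+11$, where
\[
m=\lfloor4A\rfloor+1,\qquad j=\lfloor(m+D)p\rfloor+1 .
\]
\end{Prop}

The proof uses three lemmas. For tuples of measures we put $[\boldsymbol\alpha,\boldsymbol\beta]=\sum_i[\alpha_i,\beta_i]$ and $\|\boldsymbol\alpha\|=\sum_i\|\alpha_i\|$. The Dirac measure at $(o,\dots,o)$ is written $\delta_o$. The first lemma reduces \eqref{three} to a single equation.

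\begin{Lemma}\label{swap}
Let $\boldsymbol\sigma\ne0$ be an $l$-tuple of measures on a space $P$ with $[\boldsymbol\sigma]=0$, and let $\alpha\ne\beta$ be laws on a space $P'$. Then there are mutually singular laws on $P\times(P')^{2l}$ with $[\mu]=[\nu]=[\mu,\nu]=[\nu,\mu]$. They are absolutely continuous with respect to $\sum_i|\sigma_i|\otimes(\alpha+\beta)^{\otimes2l}$.
\end{Lemma}

\pf Let $\omega_\pm=\alpha\otimes\beta\pm\beta\otimes\alpha$. Exchanging the two coordinates shows that $[\omega_+,\omega_-]=[\omega_-,\omega_+]=0$. Let $\omega_i$ be the $l$-fold product with $\omega_-$ in place $i$ and $\omega_+$ elsewhere. The $\omega_i$ are linearly independent. By \eqref{conv}, $[\omega_i,\omega_{i'}]=0$ for $i\ne i'$ and $[\omega_i]=[\omega_1]$. So $\sigma=\sum\sigma_i\otimes\omega_i$ is nonzero and $[\sigma]=[\boldsymbol\sigma]*[\omega_1]=0$. Performing all $l$ exchanges preserves $h$ and maps $\sigma$ to $-\sigma$. Hence the normalized positive and negative parts $\mu,\nu$ of $\sigma$ satisfy $[\mu]=[\nu]$ and $[\mu,\nu]=[\nu,\mu]$. Since $[\sigma]=0$, all four agree. \qed

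\medskip
The second lemma provides a law with a constant distance to $o$ and a smooth distribution of distances to itself. From now on $r$ is below a small fixed constant.

\begin{Lemma}\label{sphere}
There is a law $\rho=\rho_r$ on $I^{2j}$ such that $[\rho,\delta_o]=[\delta_o,\rho]=\delta_{r/4}$ and $[\rho]$ has a density $b\in C^D(\R)$, supported in $[0,r/2]$, with
\begin{equation}\label{b}
|b^{(i)}(t)|\le Cr^{-1-i}(t/r)^{m-1}\qquad(0\le i\le D,\ t\ge0).
\end{equation}
\end{Lemma}

\pf Let $a=r/(4j)$ and $z(u)=(\gamma_{au},\gamma_{a(1-u)})$ for $u\in[\frac13,\frac23]$. Then $h(z(u),z(v))=a|Y(u,v)|^p\le2a$, where $Y=(u-v)c_a(u,v)$. Uniformly in small $a$, the function $c_a$ is bounded away from zero and has bounded derivatives of every order. Let $U,V$ be independent, with a smooth density supported in an interval so short that $\partial_uY\ge c>0$. Then $Y(U,V)$ has a density with uniformly bounded support and $C^1$-norm. Since $|\int_0^xe^{i\xi y^p}dy|\le C|\xi|^{-1/p}$, integration by parts gives $|\mathbb Ee^{i\xi|Y(U,V)|^p}|\le C|\xi|^{-1/p}$.

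Let $\rho$ be the $j$-fold product of the law of $z(U)$. As $j/p>m+D$, Fourier inversion shows that $t\mapsto rb(rt)$ is bounded in $C^{m+D-1}(\R)$. It vanishes for $t<0$, so \eqref{b} follows from Taylor's formula. \qed

\medskip
Fix $s\in(4A,m)$ and $\kappa\in(0,1]$ with $\kappa<(s/2-2A)\log2$. For a measure $f$ on $[0,\infty)$ let $F_f(t)=f([0,t])$, identified with the measure $F_f(t)\,dt$, and put
\[
\|f\|_{\exp}=\int e^{\kappa t}d|f|,\qquad\|f\|_{(r)}=\|f\|_{\exp}+\sup_{0<t\le r}(r/t)^m|f|([0,t]).
\]
For $e$ of mass zero on $[r,T]$ put $\langle e\rangle_r=\|e\|_{\exp}+r^{-1}\|F_e\|_{\exp}$. The third lemma solves $[\boldsymbol\sigma]=e$ approximately for such $e$, whatever its sign. The solution is a large fixed tuple whose own bracket is negligible, plus a small term that is linear in $e$.

\begin{Lemma}\label{block}
For each $\epsilon>0$ there is $\theta>0$ such that the following holds for every $r$, with $J=J(\theta,r)$. There are a $(J+2)$-tuple $\mathbf a$ of measures of mass zero on $M\times I^{4j+2}$, and a linear map $e\mapsto\mathbf c(e)$ into such tuples, with
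\begin{gather*}
\|[\mathbf a]\|_{(r)}\le\epsilon,\qquad\|[\mathbf a,\mathbf c(e)]+[\mathbf c(e),\mathbf a]-e\|_{(r)}\le\epsilon\langle e\rangle_r,\\
\|[\mathbf c(e),\mathbf c(e')]\|_{(r)}\le\epsilon\langle e\rangle_r\langle e'\rangle_r .
\end{gather*}
These three measures are carried by $[0,T]$. Moreover $\|\mathbf a\|\le C_\epsilon r^{-A}$, $\|\mathbf c(e)\|\le\langle e\rangle_r$, and $\mathbf a+\mathbf c(e)\ne0$.
\end{Lemma}

\pf Let $\vartheta$ be small, $\theta=\vartheta^2$, $\eta=\vartheta r$ and $\tau=\eta/|\log\vartheta|$. All $O$-terms refer to $\|\cdot\|_{(r)}$, with constants independent of $r$ and $\vartheta$.

\emph{Division.} Define $w$ by $F_w(t)=-e^{(t-\eta)/\tau}\mathbf 1_{[0,\eta)}(t)$. It has mass zero, $\|w\|=2$, and $w-F_w/\tau=\delta_\eta-\vartheta\delta_0$. Let $E$ be the translate of $e-F_e/\tau$ to the left by $r/2+\eta$. It is carried by $[r/4,T-r/2]$. Since $w*F_e=F_w*e$,
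\begin{equation}\label{div}
w*\delta_{r/2}*E=e-\vartheta\,e*\delta_{-\eta},\qquad\|E\|_{\exp}\le\vartheta^{-1}|\log\vartheta|\,\langle e\rangle_r .
\end{equation}

\emph{Cancellation.} Let $\gamma_\#w$ be the image of $w$ on the arc. The measure $[\gamma_\#w]$ is carried by $[0,\eta]$, and has mass zero and norm at most $4$. Its moments therefore satisfy $|\mathfrak m_i|\le2\eta^i$, and by \eqref{b},
\begin{equation}\label{c1}
[\gamma_\#w]*b=-\mathfrak m_1b'+\tfrac12\mathfrak m_2b''+O(\vartheta^3).
\end{equation}
Apply \eqref{G} to $\psi(u)=\int\varphi(v)b(v-ru)\,dv$, where $|\varphi|\le\mathbf 1_{[0,t]}$. By \eqref{b}, $|\psi|_D\le C\min(1,t/r)^m$. The supports of the $[g_i]$ are uniformly bounded, so $\sum_i[g_i]*b=-rb'+O(\vartheta^2)$. With $\pi_+=\frac12(\delta_o+\delta_{\gamma_\eta})$ we get
\begin{equation}\label{c2}
3\vartheta\sum_i[g_i\otimes\pi_+]*b=-3\eta b'+\tfrac32\eta^2b''+O(\vartheta^3).
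\end{equation}
Define $\chi,\zeta>0$ by $\chi\zeta=\mathfrak m_1+3\eta$ and $\chi\zeta^2=\mathfrak m_2+3\eta^2$. Then $\zeta\le5\eta$ and $\chi\le25$. The measure $\pi_-=\sqrt{\chi/2}\,(\delta_o-\delta_{\gamma_\zeta})$ has $[\pi_-]=\chi(\delta_0-\delta_\zeta)$, so
\begin{equation}\label{c3}
[\pi_-]*b=\chi\zeta b'-\tfrac12\chi\zeta^2b''+O(\vartheta^3).
\end{equation}
Let $z$ be a point in the support of some $g_i$, let $\beta=(\chi\zeta)^{-1}\int t\,dw\in[0,1]$, and define on $M\times I$
\begin{gather*}
\mathbf u=\big(\delta_z\otimes\gamma_\#w,\ \delta_z\otimes\pi_-,\ \sqrt{3\vartheta}\,g_1\otimes\pi_+,\dots,\sqrt{3\vartheta}\,g_J\otimes\pi_+\big),\\
\mathbf v=(\delta_z\otimes\delta_o,0,\dots,0),\qquad\mathbf v'=(\delta_z\otimes\delta_o,\ \beta\,\delta_z\otimes\pi_-,0,\dots,0).
\end{gather*}
Adding \eqref{c1}--\eqref{c3} gives $[\mathbf u]*b=O(\vartheta^3)$. In either order of the arguments, $[\mathbf u,\mathbf v]=w$ and $[\mathbf u,\mathbf v']=w+\beta[\pi_-]$. The last measure has mass zero and first moment zero, so $[\mathbf u,\mathbf v']*b=O(\vartheta^2)$.

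\emph{The tuples.} On $(M\times I)\times I^{2j}\times I^{2j}\times I$ put
\begin{align*}
\mathbf a&=\vartheta^{-5/4}\,\mathbf u\otimes\rho\otimes\delta_o\otimes\delta_o,\\
\mathbf c(e)&=\tfrac12\vartheta^{5/4}\big(\mathbf v\otimes\delta_o\otimes\rho\otimes\gamma_\#E-E(\R)\,\mathbf v'\otimes\rho\otimes\delta_o\otimes\delta_o\big).
\end{align*}
All components have mass zero, and $[\mathbf a]=O(\vartheta^{1/2})$. By \eqref{conv} and \eqref{div},
\[
[\mathbf a,\mathbf c(e)]+[\mathbf c(e),\mathbf a]=w*\delta_{r/2}*E-E(\R)[\mathbf u,\mathbf v']*b=e+O\big(\vartheta|\log\vartheta|\langle e\rangle_r\big).
\]
Finally, $4\vartheta^{-5/2}[\mathbf c(e),\mathbf c(e')]$ equals
\[
b*[\gamma_\#E,\gamma_\#E']-\delta_{r/2}*\big(E'(\R)E+E(\R)E'\big)+E(\R)E'(\R)[\mathbf v']*b .
\]
Since $h(\gamma_t,\gamma_u)\le\max(t,u)$, this is carried by $[0,T]$ and is $O(\|E\|_{\exp}\|E'\|_{\exp})$. Hence
\[
[\mathbf c(e),\mathbf c(e')]=O\big(\vartheta^{1/2}|\log\vartheta|^2\langle e\rangle_r\langle e'\rangle_r\big).
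\]
All the asserted bounds follow for small $\vartheta$. Some $g_i$ is nonzero by \eqref{G}, and $\mathbf c(e)$ vanishes in the corresponding component, so $\mathbf a+\mathbf c(e)\neq0$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{build}. }
Let $\E_s$ be the Banach space of measures of mass zero on $[0,T]$ with
\[
\|e\|_s=\|e\|_{\exp}+\sup_{t>0}t^{-s}|e|([0,t])<\infty .
\]
Put $r_n=2^{-n}$. Since $0<s<m$, we have $\sum_nr_n^s\min(1,t/r_n)^m\le Ct^s$. Therefore
\begin{equation}\label{sum}
\Big\|\sum_nr_n^sf_n\Big\|_s\le C\sup_n\|f_n\|_{(r_n)} .
\end{equation}
Take a smooth partition of unity $(\Xi_n)_{n\ge n_0}$ on $(0,\infty)$ with $|\Xi_n'|\le C/r_n$, where $\Xi_{n_0}$ is supported in $[r_{n_0},\infty)$ and the other $\Xi_n$ in $[r_n,4r_n]$. For $e\in\E_s$ define $e_n$ by $F_{e_n}=\Xi_nF_e$. Then $e=\sum e_n$, and $\langle e_n\rangle_{r_n}\le Cr_n^s\|e\|_s$ for $n>n_0$. Also $\langle e_{n_0}\rangle_{r_{n_0}}\le C(n_0)\|e\|_s$, because $\|F_e\|_{\exp}\le\|e\|_{\exp}/\kappa$.

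Apply Lemma \ref{block} at each scale $r_n$, with accuracy $\epsilon$ for $n>n_0$ and $\epsilon_0$ for $n=n_0$, and set
\[
\boldsymbol\sigma_n(e)=r_n^{s/2}\mathbf a_n+r_n^{-s/2}\mathbf c_n(e_n).
\]
For $\|e\|_s\le1$, the lemma and \eqref{sum} give
\begin{equation}\label{diag}
\Big\|\sum_{n\ge n_0}[\boldsymbol\sigma_n(e)]-e\Big\|_s\le C\epsilon+C(n_0)\epsilon_0 .
\end{equation}

Lemma \ref{swap} requires a finite tuple, so we merge the components with $n>n_0$ into one measure, keeping them apart in further coordinates. Choose an integer $L\ge\max(1,2(p+1)B)$ and a small $c>0$. Enumerate the points $(\gamma_{c/l_1},\dots,\gamma_{c/l_L})$, $l\in\mathbb N^L$, as $y_1,y_2,\dots$ in the order of increasing $\max(l_1,\dots,l_L)$. They form a set of diameter at most $\min(1,T/4)$, and $y_i$ is at distance at least $c'i^{-(p+1)/L}$ from all the others, in both directions. Number the components of $\boldsymbol\sigma_{n_0+1},\boldsymbol\sigma_{n_0+2},\dots$ consecutively as $\sigma^1,\sigma^2,\dots$, and put
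\[
\boldsymbol\Sigma(e)=\Big(\boldsymbol\sigma_{n_0}(e)\otimes\delta_o,\ \sum_i\sigma^i(e)\otimes\delta_{y_i}\Big).
\]
Then $[\boldsymbol\Sigma]$ is $\sum_n[\boldsymbol\sigma_n]$ plus the cross terms between different $\sigma^i\otimes\delta_{y_i}$.

The components of $\boldsymbol\sigma_n$ have numbers at most $C_\epsilon nr_n^{-B}$ and total norm at most $C_\epsilon r_n^{s/2-A}$. A cross term between scales $n\le n'$ is thus carried by $[c_\epsilon n^{-p-1}r_n^{1/2},\,C_\epsilon+n']$. In case (i) it is also carried by $[0,3T/4+Cr_{n_0}]\subset[0,T]$. The $\|\cdot\|_s$-norms of the cross terms add up to at most
\begin{equation}\label{cross}
C_\epsilon\sum_{n'\ge n>n_0}n^{(p+1)s}r_n^{-s/2}(r_nr_{n'})^{s/2-A}e^{\kappa n'} .
\end{equation}
This series converges by the choice of $s$ and $\kappa$, and it tends to $0$ as $n_0\to\infty$.

Write $R(e)=[\boldsymbol\Sigma(e)]-e=R_0+R_1e+R_2(e,e)$, with $R_1$ linear and $R_2$ bilinear. All three parts take values in $\E_s$, and \eqref{diag} and \eqref{cross} apply to each of them separately. Choose $\epsilon$, then $n_0$, then $\epsilon_0$, so that each part has norm at most $1/8$. For $\|f\|_s\le1/2$, the map $e\mapsto f-R(e)$ is then a contraction of the unit ball of $\E_s$. Its fixed point $e(f)$ depends continuously on $f$ and satisfies
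\begin{equation}\label{solve}
[\boldsymbol\Sigma(e(f))]=f .
\end{equation}
Take $f=0$ and apply Lemma \ref{swap} with two Dirac measures on $I$. If $J=1$, we may take $B=0$ and $L=1$. Then $\boldsymbol\Sigma$ has four components, and we have used $(4j+2)+1+8$ copies of $I$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}. }
Sufficiency in (b) is Lemma \ref{suff}. For sufficiency in (a), fix $n$ and $K$. There are arbitrarily small $r$ with $\mathsf n_h(1/r)\le r^Q$. For these $r$, Lemma \ref{calc} applies to $\psi=(\phi(0)-\phi)/|\phi'(0)|$. As $K$ is arbitrary, $\tilde h$ is asymptotically positive, and Lemma \ref{suff} shows that it is identifying.

Now suppose that $h$ is not asymptotically positive, and let $I$ be a regular arc in a finite-dimensional space. Powers of $I$ contain regular arcs of any finite length. So Lemma \ref{dual} and Proposition \ref{build}(i) show that $M\times I^n$ is not identifying for some $n$. The arc $\gamma_t=\sqrt t$ in $[0,1]$ gives necessity in (a). The same argument for $M^k$ and an arc $I\subset M$ gives necessity in (b). \qed

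\medskip
Property (G) can often be checked directly, and then the dimension is explicit.

\begin{Theorem}\label{fixed}
Let $h$ be a generalized distance with a regular arc of order $p$, and let $1\le q<2$. Suppose that for all small $t$ there is a finitely supported $g_t$ of mass zero with
\begin{equation}\label{defect}
\|g_t\|\le1,\qquad\diam\operatorname{supp}g_t\le t,\qquad\iint h\,dg_t\,dg_t\ge ct^q,
\end{equation}
where $c>0$, and that the supports converge to a point as $t\to0$. Then for every $k\ge k_0(p,q)$ there are mutually singular, compactly supported laws on $M^k$ satisfying \eqref{three}. One can take $k_0(p,1)=16(p+1)$.
\end{Theorem}

\pf Shorten the arc to a finite length $T$. In the first coordinate, restrict $M$ to a closed neighbourhood of the limit point of diameter at most $T/2$. Let $g$ be a multiple of $g_t$ with $\iint h\,dg\,dg=r$, so that $\|g\|^2\le Crt^{-q}$. By Taylor's formula, the left side of \eqref{G} is at most $\|g\|^2(t/r)^2|\psi|_2\le Ct^{2-q}r^{-1}|\psi|_3$. The choice $t=c'(\theta r)^{1/(2-q)}$ gives (G) with $J=1$, $D=3$ and $A=(q-1)/(2-q)$.

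Proposition \ref{build} yields the laws on $M\times I^{4j+11}$. They have compact support, because the construction uses $g_t$ only along a sequence $t\to0$. For $q=1$ we have $4j+12\le16p+16$. For larger $k$, append constant coordinates. \qed

\medskip
Call $h$ \emph{self-similar} if there are $\Theta:M\to M$, $\lambda\in(0,1)$ and $z\in M$ with $h(\Theta x,\Theta y)=\lambda h(x,y)$ and $\Theta^nx\to z$ for all $x,y$. This covers powers of the metric of a cone, and homogeneous divergences on $[0,\infty)$.

\begin{cor}\label{self}
Let $h$ be symmetric and self-similar, with a regular arc of order $p$. The following are equivalent.
\begin{enumerate}
\item[(i)] $h$ is of negative type.
\item[(ii)] $h_k$ is identifying for every $k$.
\item[(iii)] $h_k$ is identifying for some $k\ge16(p+1)$.
\end{enumerate}
\end{cor}

\pf The implication (i)$\Rightarrow$(ii) is known and holds for every generalized distance. By \cite{Sch38}, $h_k(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a continuous injection $\Phi$ into a separable Hilbert space. On such a space, $\iint e^{-\|x-y\|^2/2}d\sigma\,d\sigma>0$ for every measure $\sigma\ne0$ \cite[Theorem 3.1]{ZGD22}. So \eqref{three} gives $\Phi_\#\mu=\Phi_\#\nu$, and $\mu=\nu$ by the Lusin--Souslin theorem. Clearly (ii) implies (iii). If $g$ violates the negative type inequality, its images under the maps $\Theta^n$ provide \eqref{defect} with $q=1$. Hence (iii) implies (i). \qed

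\section{Examples}

\begin{bsp}[Canberra and Bray--Curtis]
For the Bray--Curtis dissimilarity on $[0,\infty)^k\setminus\{0\}$,
\[
1-h(x,y)=\frac{2\sum_i\min(x_i,y_i)}{\sum_ix_i+\sum_iy_i}
\]
is a product of positive definite kernels. For one Canberra coordinate, $1-h$ has the same form on each open half-line and vanishes between points of different sign. We regard $0$ as an isolated point, which does not change the Borel sets. Both distances are thus of negative type, and by the known implication above they are identifying in all dimensions.

Now let $h=(|x-y|/(x+y))^p$ on $(0,\infty)$. For $p=2$, the kernel $1-h=4xy/(x+y)^2$ is positive definite, so $h$ is of negative type for all $p\le2$. For $p>2$, the measures $\frac14(\delta_{1-a}-2\delta_1+\delta_{1+a})$ provide \eqref{defect} with $q=1$. So $h_k$ is identifying for all $k$ exactly when $p\le2$.
\end{bsp}

\begin{bsp}[Symmetrized power divergences]
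Let $h(x,y)=(x^\alpha-y^\alpha)(x^\beta-y^\beta)$ on $[0,\infty)$, with $\alpha,\beta>0$. It is self-similar and has an arc of order $2$ at $x=1$. For $g$ of mass zero, $\iint h\,dg\,dg=-2\int x^\alpha dg\int x^\beta dg$. By Corollary \ref{self}, for $k\ge48$ the distance $h_k$ is identifying exactly when $\alpha=\beta$. Among the symmetrized $\alpha$-divergences, where $\alpha+\beta=1$, only the Hellinger distance remains.
\end{bsp}

\begin{bsp}[Open books]
Let $M$ consist of three half-lines glued at their origin, with $h=d^2$. Unit masses at distance $1$ on each half-line and the mass $-3$ at the origin give $\iint h\,dg\,dg=6$. By the proof of Theorem \ref{fixed}, the geodesic distance of $M\times[0,1]^{47}$ is not identifying. This is the local form of a $48$-dimensional space of phylogenetic trees near a tree with one unresolved edge \cite{BHV01}.
\end{bsp}

\begin{bsp}[The exponent $2$ in Theorem \ref{fixed} is sharp]
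Let $h(x,y)=-\log\cos(x-y)$ on $[0,1]$. For $g=\delta_0-2\delta_a+\delta_{2a}$ we have $\iint h\,dg\,dg=2a^4+O(a^6)$, so \eqref{defect} holds with $q=2$. On the other hand,
\[
e^{-2nh_k(x,y)}=\prod_{i=1}^k\cos^{2n}(x_i-y_i)=\sum_{l\in\{-n,\dots,n\}^k}c_l\cos\langle2l,x-y\rangle,\qquad c_l>0 .
\]
If $[\sigma]=0$, the Fourier transform of $\sigma$ therefore vanishes on $2\mathbb Z^k$, and $\sigma=0$. So every $h_k$ is identifying. This also shows that asymptotic positivity cannot be replaced by negative type in Theorem \ref{main}.
\end{bsp}

The laws constructed so far are singular. For the entropic distance we can stay in the class of densities, which is the setting of \cite{BMP25}.

\begin{Theorem}\label{entropic}
Let $h$ be the entropic distance \eqref{KL} and $k\ge95$. There are mutually singular laws $\mu,\nu$ on $(0,\infty)^k$, both with Lebesgue densities, such that $h_k(X_1,X_2)$, $h_k(Y_1,Y_2)$, $h_k(X_3,Y_3)$ and $h_k(Y_3,X_3)$ have the same distribution.
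\end{Theorem}

\pf We use a standard fact (cf. \cite{DLS98}).

\medskip\noindent
(F) \emph{The image of an integrable density on a connected open set under a nonconstant real-analytic function is absolutely continuous. It changes continuously in total variation when the function is perturbed in $C^1_{\rm loc}$.}

\medskip\noindent
Indeed, the critical set is null. By $L^1$-approximation it suffices to treat a continuous density supported in a box on which one partial derivative does not vanish, and there one changes variables.

\medskip\noindent\textbf{Step 1: the arc.}
The function $h(x,1)-h(1,x)=(x+1)\log x-2(x-1)$ has derivative $\log x+1/x-1$, which is positive except for a double zero at $1$. Its cube root $\Psi$ is therefore an analytic diffeomorphism of $(0,\infty)$ onto $\R$. Along the curve $(\Psi^{-1}(x),\Psi^{-1}(-x))$, $x\ge0$, the distances to and from $o=(1,1)$ agree. Both coordinates are monotone, and $h$ increases when its arguments move apart. Parametrized by the distance to $o$, the curve is thus a regular arc $I$ of order $2$ and infinite length. It is analytic for $t>0$.

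As in the proof of Theorem \ref{fixed}, the measures \eqref{KLg} give (G) on $(0,1]$ with $A=B=0$, $J=1$ and $D=3$. Condition (ii) of Proposition \ref{build} holds because $h(x,y)\le1+\log(1/y)$ there. So $m=1$ and $j=9$, and \eqref{solve} is available for all $s\in[\frac12,1)$ with one $\kappa$. The four components of $\boldsymbol\Sigma$ live on
\[
\Omega=(0,1]\times\big([1,\infty)\times(0,1]\big)^{39}\subset\R^{79}.
\]
Let $V(x)=\max(h(x,\mathbf 1),h(\mathbf 1,x))$ and $\|\boldsymbol\alpha\|_V=\sum_i\int e^{\kappa V}d|\alpha_i|$. For $n>n_0$ we have $V\le C+n$ on the part of $\boldsymbol\Sigma$ at scale $r_n$. Together with \eqref{div} for the scale $r_{n_0}$, this shows that $\boldsymbol\Sigma(e)$ and its partial sums are bounded in $\|\cdot\|_V$ for $\|e\|_s\le1$.

\medskip\noindent\textbf{Step 2: smooth approximate solutions.}
Let $\E_s^{ac}$ be the closed subspace of absolutely continuous elements of $\E_s$, and let $e\in\E_s^{ac}$. Every component of $\boldsymbol\sigma_n(e)$ is a finite sum of images of integrable densities under analytic maps on open boxes. On the product of any two such boxes, $h$ is nonconstant. If exactly one of the two terms contains $\gamma_\#E$, that coordinate shows it. Otherwise both have a factor $\rho$ in the same coordinates, and for the curves $z,\tilde z$ of Lemma \ref{sphere},
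\[
\partial_u\partial_vh(z(u),\tilde z(v))=-\sum_iz_i'(u)\tilde z_i'(v)/\tilde z_i(v)<0 .
\]
By (F), $R$ maps $\E_s^{ac}$ into itself. So $e(f)\in\E_s^{ac}$ whenever $f\in\E_s^{ac}$.

\emph{Claim. Let $\frac12<s'<s<1$ and $\epsilon>0$. Let $\mathcal K\subset\E_s^{ac}$ be compact and contained in the ball of radius $\theta$. Then there is a continuous map $\mathbf S$ from $\mathcal K$ to the nonzero $4$-tuples of continuous functions of integral zero, supported in a fixed compact subset of the interior of $\Omega$, such that}
\[
\|[\mathbf S(f)]-f\|_{s'}\le\epsilon,\qquad\|\mathbf S(f)\|_V\le\Lambda_s\sqrt\theta .
\]
\emph{Here $\Lambda_s$ depends only on $s$, and continuity refers to the supremum norm.}

By scaling we may take $\theta=\frac12$. We modify $\boldsymbol\Sigma(e(f))$ three times. First, discard the scales $n>n_1$. Since $\|[\boldsymbol\sigma_n]\|_{s'}\le Cr_n^{s-s'}$ and \eqref{cross} converges, the error is small for large $n_1$. Second, multiply $F_{e_{n_0}}$ by a smooth cutoff at infinity. By compactness of $\mathcal K$ and Lemma \ref{block}, the error is again uniformly small. The tuples now have a common compact support.

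Third, convolve with a smooth probability density, supported on short vectors that point into the interior of $\Omega$ in every coordinate. As the vectors shrink, the brackets converge in total variation by (F). The convergence is uniform on $\mathcal K$ by equicontinuity. Each of the finitely many terms has a factor $\rho$, and so gives mass $O(\varrho^2)$ to Euclidean balls of radius $\varrho$. Convolution preserves this bound, and $h\asymp|x-y|^2$ on compact sets. Hence the brackets have variation $O(t)$ on $[0,t]$, uniformly, and they converge in $\|\cdot\|_{s'}$ as well. This proves the claim.

\medskip\noindent\textbf{Step 3: compactness.}
We show that
\[
\big\{[\mathbf S(f),\boldsymbol\tau]+[\boldsymbol\tau,\mathbf S(f)]:\ f\in\mathcal K,\ \boldsymbol\tau\text{ on }\Omega,\ \|\boldsymbol\tau\|_V\le1\big\}
\]
is relatively compact in $\E_{s'}^{ac}$. Let $\alpha$ run through the components of the $\mathbf S(f)$. By (F) and the bound $O(t)$ near zero, the measures $e^{-\kappa V(y)}[\alpha,\delta_y]$ and $e^{-\kappa V(y)}[\delta_y,\alpha]$ depend continuously on $(\alpha,y)$ in $\E_{s'}^{ac}$. Moreover,
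\[
h(x,y)=h(x,\mathbf 1)+h(\mathbf 1,y)-\sum_i(x_i-1)\log y_i,
\]
and on $\Omega$ all terms of the sum are nonnegative. For $x$ in a compact subset of the interior this gives
\[
h(x,y)\le C+V(y)-c\sum_i|\log y_i|,\qquad h(y,x)\le C+h(y,\mathbf 1)-c\sum_i|y_i-1| .
\]
Let $y$ leave every compact subset of $\Omega$. Then $V(y)\to\infty$, both distances stay away from $0$, and both $h(x,y)-V(y)$ and $h(y,x)-V(y)$ tend to $-\infty$. For the latter, note that $h(y,\mathbf 1)$ is bounded while $y$ is bounded. So the two measures tend to $0$, and they range over a relatively compact set. Its closed absolutely convex hull is compact by Mazur's theorem. Integration in $y$ proves the assertion.

\medskip\noindent\textbf{Step 4: removing the errors.}
Fix $1>s_1>s_2>\dots>\frac12$, $\mathcal K_1=\{0\}$ and $\theta_1=\theta_2=1$. Suppose that we have $\theta_{i+1}$ and a compact convex set $\mathcal K_i$ in the ball of radius $\theta_i$ of $\E_{s_i}^{ac}$. Step 2 gives $\mathbf S_i$ on $\mathcal K_i$ with error at most $\theta_{i+1}/2$ in $\|\cdot\|_{s_{i+1}}$. Put
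\[
\Phi_i(f,\boldsymbol\tau)=f-[\mathbf S_i(f)]-[\mathbf S_i(f),\boldsymbol\tau]-[\boldsymbol\tau,\mathbf S_i(f)].
\]
By Step 3 there is $\beta_i>0$ such that the values of $\Phi_i$, for $f\in\mathcal K_i$ and $\|\boldsymbol\tau\|_V\le\beta_i$, lie in a compact convex subset $\mathcal K_{i+1}$ of the ball of radius $\theta_{i+1}$ of $\E^{ac}_{s_{i+1}}$. We take $\beta_1<\|\mathbf S_1(0)\|_V$. Then choose $\theta_{i+2}\le2^{-i}$ with $\Lambda_{s_{i+2}}\sqrt{\theta_{i+2}}\le2^{-i}\min(\beta_1,\dots,\beta_i)$.

For $(f_i)\in\prod\mathcal K_i$ let $\boldsymbol\tau_i=\sum_{l\ge1}\mathbf S_{i+2l}(f_{i+2l})$. The series converges uniformly, and $\|\boldsymbol\tau_i\|_V\le\beta_i$. The map
\[
(f_i)\mapsto\big(0,\Phi_1(f_1,\boldsymbol\tau_1),\Phi_2(f_2,\boldsymbol\tau_2),\dots\big)
\]
is a continuous self-map of $\prod\mathcal K_i$. By the Schauder--Tychonoff theorem it has a fixed point. For this fixed point,
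\[
\Big[\sum_{i\text{ odd}}\mathbf S_i(f_i)\Big]+\Big[\sum_{i\text{ even}}\mathbf S_i(f_i)\Big]=\sum_i(f_i-f_{i+1})=0 .
\]
The two sums form an $8$-tuple of absolutely continuous measures, which is nonzero by the choice of $\beta_1$. Lemma \ref{swap}, with two densities on $(0,\infty)$, gives the laws in dimension $79+16=95$. For larger $k$, append independent coordinates with a common density. \qed

\medskip
Thus, for the entropic distance, the regularity assumptions on the densities in \cite{BMP25} cannot simply be removed. Nor can the difference of two arbitrary densities be controlled by their Kolmogorov discrepancy, which is zero in Theorem \ref{entropic}.

\section{Conclusion}

The full distributions of interpoint distances contain more information than the mean of any one kernel. Theorem \ref{main} shows that, if they are to separate all laws in all dimensions, they succeed exactly when one fixed kernel is positive definite up to negligible errors at small bandwidths. For self-similar distances the criterion is negative type, and failure is already visible in dimension $16(p+1)$. Of the three distances proposed in \cite{BMP25}, Canberra and Bray--Curtis need no assumptions on the laws, while the entropic distance does.

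Two questions remain open. First, the dimensions $16(p+1)$ and $95$ are not optimized. The best bound in Corollary \ref{self} cannot always be below $3$: the distance $|x-y|^3$ is not of negative type, but it is identifying for $k=2$ because every normed plane is of negative type. Second, we do not know whether asymptotic positivity of $h$ implies that of every $h_k$. This would reduce the condition of Theorem \ref{main}(b) to a single coordinate.

\end{document}
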